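# Limits of trigonometric linear regression with unbounded sampling: a harmonic analysis viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized trigonometric regression admits a sample error bound when the inputs are uniform and only the second moment of the outputs is bounded. That bound grows as $\delta^{-1/2}$ in the failure probability $\delta$ and ignores which frequencies are used. This paper studies how far any estimator can improve on it under the same assumption. We determine the minimax sample error, up to absolute constants, for every frequency set, kernel weights, regularization parameter, sample size and $\delta\le1/8$. When the target is unregularized, Sidon sets are the best frequencies, and no choice yields a sub-Gaussian bound with a dimension-free constant. Next, we show that an uncertainty inequality describes, up to constants, the trade-off between the approximation error and the leading confidence term. For well-specified models, this gives the minimax error up to the fourth root of a logarithm. Finally, we construct frequency sets for which that error exceeds the sum of its fixed-confidence and high-confidence rates by an arbitrarily large factor.

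## I. INTRODUCTION

Learning-based control needs error bounds that fail with very small probability $\delta$, preferably under weak assumptions on the noise. Scampicchio, Arcari and Zeilinger [1] studied regularized least squares on $E$ trigonometric functions with $N$ uniform inputs. They assume only bounds on the energy of the regression function and on the noise variance *averaged over the inputs*. Their sample error bound is proportional to $(N\delta)^{-1/2}$.

For the mean of a scalar variable, the factor $\delta^{-1/2}$ is unavoidable for the empirical average, while other estimators replace it by $\sqrt{\log(1/\delta)}$ [2], [3]. In regression, the analogous *sub-Gaussian* rate is $\sqrt{(E+\log(1/\delta))/N}$. It is attained with known input covariance [5], and it is minimax for large $N$ [6]. These results, like the recent work [7], control a conditional second moment at *every* input. The bounds in [8], [9] depend instead on moments of the products between the noise and the model functions. To our knowledge, the optimal error under the averaged assumption of [1] has not been determined.

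We show that it depends on the arithmetic of the frequencies. Our first contribution is a matching pair of bounds on the sample error for each frequency set. Our second is a characterization of how the confidence term can be reduced by accepting a multiple of the approximation error. The resulting upper bound contains a term that mixes dimension and confidence. Our third contribution shows that this term cannot be removed, through a construction modelled on the failure of spectral synthesis [14], [15].

The statistical tools are classical: rare-event testing [3], uniform medians of means [4], dual Sudakov covering [17], and the methods of Assouad and Fano [18]. Uncertainty principles also appear in [10], for sampling thresholds with Gaussian noise on the Boolean cube.

## II. PROBLEM SET-UP

We rescale the input space to the circle $\mathscr X=\mathbb R/\mathbb Z$. The norms $\|\cdot\|_p$, the inner product and the measure $|\Omega|$ of a set refer to the uniform probability on $\mathscr X$. The data are $N$ independent samples $(x_t,y_t)$ from a law $\rho$, with regression function $f_\rho(x)=\mathbb E[y|x]$.

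**Assumption 1.** The input is uniform on $\mathscr X$, and $\mathbb E y^2\le B^2$. □

In [1], one assumes $\|f_\rho\|_2\le B_f$ and $\mathbb E(y-f_\rho(x))^2\le B_\sigma^2$. The sample error bound there uses these constants only through $B^2=B_f^2+B_\sigma^2$, so it is a statement about the laws in Assumption 1.

Let $Q$ be a set of $E/2$ positive integers. Let $\varphi_1,\dots,\varphi_E$ be the functions $\sqrt2\sin(2\pi qx)$ and $\sqrt2\cos(2\pi qx)$, $q\in Q$. Denote their span by $\mathscr H$ and the orthogonal projection on it by $\Pi$. For the kernel $\mathscr K(x,x')=\sum_i\lambda_i\varphi_i(x)\varphi_i(x')$, with $\lambda_i>0$, the data-free limit of regularized least squares is

$$f_{\mathscr H}=Wf_\rho,\qquad Wf=\sum_{i=1}^Ew_i\langle f,\varphi_i\rangle\varphi_i,\qquad w_i=\frac{\lambda_i}{\lambda_i+\gamma}.$$

We order the basis so that $w_1\ge\dots\ge w_E$. We allow $\gamma=0$, in which case $W=\Pi$.

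Throughout, $0<\delta\le1/8$ and $L=\log(1/\delta)$. An estimator is any measurable map from the data to $\mathscr L^2$, and it may use $B$, $\delta$ and the model. We study two quantities.

- The *minimax sample error* $R$ is the infimum of the $r$ for which some estimator satisfies $\|\hat f-f_{\mathscr H}\|_2\le r$, with probability at least $1-\delta$, under every law in Assumption 1.
- The *well-specified minimax error* $R_0$ is defined in the same way, with target $f_\rho$ and with the laws restricted by $f_\rho\in\mathscr H$.

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

## III. SAMPLE ERROR

The sample error is governed by the energy that a model function can place on a small set. Define

$$\Gamma(\tau)=\sup_{\|g\|_2\le1,\ |\Omega|\le\tau}\int_\Omega(Wg)^2,\qquad D=\sum_{i\le\min\{N,E\}}w_i^2 .$$

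The next result is proven in Appendix B.

**Theorem 1.** For all $Q$, $\lambda_i>0$, $\gamma\ge0$, $N\ge1$ and $\delta\le1/8$,

$$R^2\asymp B^2\Big(\frac DN+\Gamma\Big(\frac LN\Big)\Big).\qquad\square$$

We now ask which frequencies make $\Gamma$ small. A set of integers is a *Sidon set* if every trigonometric polynomial $f$ with spectrum in it satisfies $\sum_q|\hat f(q)|\le C'\|f\|_\infty$, with a fixed $C'$. The powers of two are an example [11].

**Proposition 1.** Let $\gamma=0$.

(a) For every $Q$ and $0<\tau\le1$,
$$c\,\tau\min\{E,\log(e/\tau)\}\le\Gamma(\tau)\le\min\{1,E\tau\}.$$

(b) Let $Q_\infty$ be an infinite set of positive integers. The lower bound in (a) is attained, up to a factor independent of $\tau$ and of the finite set $Q\subset Q_\infty$, if and only if $Q_\infty$ is a Sidon set. □

The proof is in Appendix C.

**Remark 1.** Take $\gamma=0$ and $4\le L=E\le N$. Whatever the frequencies, $R^2$ exceeds the sub-Gaussian value $B^2(E+L)/N$ by a factor of at least $c\min\{E,\log(eN/E)\}$.

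## IV. APPROXIMATION-CONFIDENCE TRADE-OFF

We turn to the overall error $\|\hat f-f_\rho\|_2$. Its confidence term can be reduced if we accept a multiple of the approximation error $\|f_\rho-\Pi f_\rho\|_2$. The exchange is described by the uncertainty inequality

$$\|f\|_2\le A\|f-\Pi f\|_2+\kappa\|f\|_1\qquad\text{for all }f\in\mathscr L^2, \tag{1}$$

an analogue of the robust null space property of compressed sensing [13]. The results of this section are proven in Appendix D.

**Theorem 2.** Let $A,\kappa\ge1$.

(a) Suppose (1) holds. For all $N$ and $\delta\le1/8$ there is an estimator such that, under every law in Assumption 1 and with probability at least $1-\delta$,

$$\|\hat f-f_\rho\|_2\le CA\|f_\rho-\Pi f_\rho\|_2+CB\sqrt{\frac{E+\kappa^2L+\kappa\sqrt{EL\log(e\kappa)}}{N}}. \tag{2}$$

(b) Conversely, let $\omega(L)=o(L)$ as $L\to\infty$, where $\omega\ge0$ may depend on $\mathscr H$. Suppose that for all $N$ and $\delta\le1/8$ some estimator guarantees, in the same sense,

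$$\|\hat f-f_\rho\|_2\le A\|f_\rho-\Pi f_\rho\|_2+B\sqrt{\frac{\kappa^2L+\omega(L)}N}.$$

Then (1) holds with the same $A$ and $\kappa$. □

The pair $(A,\kappa)=(1,\sqrt E)$ always satisfies (1). The smallest possible $\kappa$ is

$$K=\max_{g\in\mathscr H\setminus\{0\}}\frac{\|g\|_2}{\|g\|_1}\in[1,\sqrt E].$$

Indeed, (1) restricted to $\mathscr H$ forces $\kappa\ge K$, and the triangle inequality gives (1) with $(A,\kappa)=(K+1,K)$.

**Corollary 1.** For all $Q$, $N$ and $\delta\le1/8$,

$$c\min\Big\{1,\frac{E+K^2L}N\Big\}\le\frac{R_0^2}{B^2}\le C\min\Big\{1,\frac{E+K^2L+K\sqrt{EL\log(eK)}}N\Big\}.\qquad\square$$

Thus $R_0$ is determined up to a factor $C(\log eK)^{1/4}$. It is determined up to a constant unless $K^2L/E$ lies between $1/\log(eK)$ and $\log(eK)$. In particular, a family of frequency sets admits a uniform sub-Gaussian bound on $R_0$ exactly when $K$ is bounded on it. This is Rudin's $\Lambda(2)$ condition [11].

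**Remark 2.** The proofs of Theorem 2 and Corollary 1 apply to any orthonormal system with $|\varphi_i|\le\sqrt2$.

## V. NECESSITY OF THE MIXED TERM

For large $N$, the quantity $NR_0^2/B^2$ has order $E$ at $\delta=1/8$, and order $K^2L$ when $L$ is large. One would expect the sum $E+K^2L$ to be correct in between. It is not, as we prove in Appendix E.

**Theorem 3.**

(a) There are orthonormal systems with $|\varphi_i|\le\sqrt2$ and arbitrarily large $K$, and levels $\delta$ with $K^2L\asymp E$, such that for all large $N$
$$R_0^2\asymp B^2\,\frac{K\sqrt{EL\log(eK)}}N .$$

(b) For every $\Lambda>0$ there are a frequency set $Q$ and a level $\delta\le1/8$ such that the trigonometric model satisfies, for all large $N$,
$$R_0^2\ge\Lambda B^2\,\frac{E+K^2L}N.\qquad\square$$

The idea is to split a model function into a concentrated part and a faint, spread-out part. The first part is carried by rare outputs, which may be absent from the data. The second is hidden in Gaussian noise, because its position is unknown.

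For (b), we need a concentrated function that is extremely close to $\mathscr H$, although no element of $\mathscr H$ is nearly as concentrated. Its Fourier transform will vanish to first order on a curved surface, around which we delete the frequencies. As in Schwartz's example of the sphere in $\mathbb R^3$ [14], concentrated elements of $\mathscr H$ are forced to vanish there to second order, approximately. We arrange for second-order vanishing to be arbitrarily more costly.

## VI. DISCUSSION

### A. Comparison with the sample error bound in [1, Theorem 1]

For $\gamma>0$, the square of that bound is $B^2C_{\mathscr K}^6/(\gamma^2\breve\lambda N\delta)$, where $C_{\mathscr K}^2=\sup\mathscr K$ and $\breve\lambda=\min_i\lambda_i$. Since $\Gamma(\tau)\le2\tau\sum_iw_i^2$, Theorem 1 gives

$$R^2\le CB^2\,\frac{L\sum_i\lambda_i^2}{\gamma^2N}.$$

Moreover, $C_{\mathscr K}^2\ge\sum_i\lambda_i\ge E\breve\lambda$. Hence the bound in [1] is always at least $c\sqrt{E/(\delta L)}$ times the minimax sample error.

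### B. Comparison with the bounds in [8] and [9]

In their finite-variance form, these bounds have a confidence term of order $K^2v\sqrt{L/N}$. Here $v^2$ is the largest variance of $(y-\Pi f_\rho(x))g(x)$ over unit vectors $g\in\mathscr H$. Concentrating the noise near one input makes $v^2$ approach $B^2E$ for every $Q$, even when $f_\rho=0$. Theorem 2 avoids this variance by correlating the outputs with bounded functions outside $\mathscr H$. Unlike [8], [9], it uses knowledge of the input law.

### C. On the choice of the frequencies

Table I lists three cases with $\gamma=0$.

| $Q$ | $NR^2/B^2$ | $NR_0^2/B^2$ |
|---|---|---|
| $\{1,\dots,E/2\}$ | $EL$ | $EL$ |
| $\{2,4,\dots,2^{E/2}\}$ | $E+L\min\{E,\log(e+N/L)\}$ | $E+L$ |
| a suitable dense subset of $(m,2m]$ | $EL$ | at most $E+L\log^2E$ |

*Table I. Orders of the minimax errors. Each entry is to be capped at $N$.*

In the first row, the real part of a modulated Fejér kernel gives $K^2\asymp E$, and $R_0\le R$. In the second, the Sidon inequality $\|g\|_4\le C\|g\|_2$ and Hölder's inequality give $K\le C$.

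The third row uses Talagrand's theorem [16]: among $m$ characters, $m$ large, one can select $cm$ on whose span $\|g\|_2\le C\sqrt{\log m\log\log m}\,\|g\|_1$. Passing to real functions costs a constant, as in Step 4 of Appendix E. All the selected cosines are at least $1/2$ on $|x|\le1/(12m)$, so $\Gamma(\tau)\asymp\min\{1,E\tau\}$.

## VII. CONCLUSIONS

Under uniform inputs and an averaged second moment bound, the cost of high confidence depends on which frequencies are chosen. We determined this cost up to constants for the sample error. For well-specified models we determined it up to $(\log eK)^{1/4}$, and showed that the natural two-term formula fails. The full logarithmic factor occurs for bounded orthonormal systems. For trigonometric systems we proved only that the excess is unbounded, and its exact growth remains open. Our estimators differ from regularized least squares, and we make no claim about their computational cost.

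## APPENDIX

Appendix A collects three statistical lemmas. Appendices B and C prove the results of Section III, and Appendices D and E those of Sections IV and V. We write $T_s$ for clipping to $[-s,s]$.

### A. Auxiliary lemmas

The first lemma adapts the rare-event argument of [3].

**Lemma 1.** Let $0\le p\le1$ and $f$ satisfy $\int p\le\tau<1$ and $\int f^2/p\le B^2$, with $0/0=0$. Suppose $(1-\tau)^N>2\delta$. Then there are laws $\rho_\pm$ in Assumption 1, with regression functions $\pm f$, such that any two events of probability at least $1-\delta$ under $\rho_+^N$ and $\rho_-^N$, respectively, intersect.

*Proof.* Given $x$, set $y=\pm f(x)/p(x)$ with probability $p(x)$, and $y=0$ otherwise. Both laws dominate the measure $(1-p(x))dx$ placed on $\{y=0\}$. Hence the probabilities of the two complementary events sum to at least $(1-\tau)^N$ if the events are disjoint. ■

Two choices will be used. First, $\tau_0=\min\{1/2,L/(4N)\}$ is admissible, because $(1-\tau_0)^N\ge\sqrt\delta>2\delta$. Second, $p=\min\{1,\tau|f|/\|f\|_1\}$ gives

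$$\int f^2/p\le\|f\|_2^2+\|f\|_1^2/\tau. \tag{3}$$

The second lemma is the uniform median-of-means bound of [4].

**Lemma 2.** Let $k=\lceil8L\rceil\le N$ and $n=k\lfloor N/k\rfloor$. Split $n$ samples into $k$ equal blocks, and let $\hat\mu(F)$ be a median of the block averages of $F$. For a separable class of functions $F(x,y)$, set

$$v^2=\sup_F\mathbb EF^2,\qquad\mathcal R=\mathbb E\sup_F\Big|\frac1n\sum_{t\le n}\varepsilon_tF(x_t,y_t)\Big|,$$

where the $\varepsilon_t$ are independent signs. With probability at least $1-\delta$,
$$\sup_F|\hat\mu(F)-\mathbb EF|\le C\big(\mathcal R+v\sqrt{L/N}\big).$$

*Proof.* Let $\Delta_j(F)$ be the error of block $j$, and let $r=4v\sqrt{k/n}+16\mathcal R$. Put
$$Z=\sup_F\frac1k\sum_j\min\{1,|\Delta_j(F)|/r\}.$$
Symmetrization and contraction [17] give $\mathbb EZ\le(v\sqrt{k/n}+4\mathcal R)/r=1/4$. By the bounded differences inequality, $Z<1/2$ with probability at least $1-e^{-k/8}$. On this event, for every $F$, most blocks have error below $r$. Finally, $n\ge N/2$. ■

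The third lemma combines rare events with Fano's inequality.

**Lemma 3.** Let $g_1,\dots,g_J\in\mathscr H$, $J\ge16$, have unit norm and pairwise distances at least $1$. Suppose $g_j=v_j+d_j$, with $v_j$ bounded, $\|v_j\|_1\le\sigma$ and $\|d_j\|_2\le\epsilon$. For fixed $\delta$ and all large $N$,

$$R_0^2\ge\frac{cB^2}N\min\Big\{\frac L{\sigma^2},\frac{\log J}{\epsilon^2}\Big\}.$$

*Proof.* Set

$$\tau=\frac L{32N},\qquad p_j=\frac{\tau|v_j|}\sigma,\qquad a^2=\frac{B^2}N\min\Big\{\frac L{128\sigma^2},\frac{\log J}{8\epsilon^2}\Big\}.$$

For large $N$ we have $p_j\le1/2$ and $a^2\le B^2/4$. Under $\tilde\rho_j$, let $y=ad_j(x)+\zeta$, with independent $\zeta\sim\mathcal N(0,B^2/2)$. Obtain $\rho_j$ by adding $av_j(x)/p_j(x)$ to $y$ with probability $p_j(x)$. Its regression function is $ag_j$, and
$$\mathbb Ey^2\le a^2+B^2/2+a^2\sigma^2/\tau\le B^2.$$

The Kullback–Leibler divergence of $\tilde\rho_j^N$ from the pure-noise law is at most $Na^2\epsilon^2/B^2\le(\log J)/8$. By Fano's inequality, for any estimator there is a $j$ such that $\|\hat f-ag_j\|_2\ge a/2$ with $\tilde\rho_j^N$-probability at least $5/8$. By Markov's inequality, $\sum_tp_j(x_t)\le8N\tau$ with probability at least $7/8$. On the latter event, $\prod_t(1-p_j(x_t))\ge e^{-16N\tau}=\sqrt\delta$.

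Now $\rho_j^N\ge\prod_t(1-p_j(x_t))\,\tilde\rho_j^N$ as measures. Hence the error is at least $a/2$ with $\rho_j^N$-probability at least $\sqrt\delta/2>\delta$. ■

### B. Proof of Theorem 1

By decreasing rearrangement of $(Wg)^2$, the function $\Gamma$ is nondecreasing and constant on $[1,\infty)$, and $\Gamma(\tau)/\tau$ is nonincreasing. For the same reason,

$$\int p\,(Wg)^2\le\Gamma(\tau)\quad\text{if }0\le p\le1,\ \int p\le\tau,\ \|g\|_2\le1. \tag{4}$$

*Lower bound.* Take $|\Omega|\le\tau_0$ and $\|g\|_2\le1$ with $1_\Omega Wg\ne0$. Apply Lemma 1 to $p=1_\Omega$ and $f=B1_\Omega Wg/\|1_\Omega Wg\|_2$. The targets are $\pm Wf$, so
$$R\ge\|Wf\|_2\ge\langle f,Wg\rangle=B\|1_\Omega Wg\|_2.$$
Therefore $R^2\ge B^2\Gamma(\tau_0)\ge B^2\Gamma(L/N)/4$.

Next, let $a^2=B^2/(8N)$, draw independent signs $\theta_i$, and set
$$y=a\sum_{i\le\min\{N,E\}}\theta_i\varphi_i(x)+\zeta,\qquad\zeta\sim\mathcal N(0,B^2/2).$$
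These laws satisfy Assumption 1 and are well specified. Flipping one sign changes the law of the data by divergence $1/2$, hence by total variation at most $1/2$. Thus the sign of $\langle\hat f,\varphi_i\rangle$ is wrong with probability at least $1/4$.

Let $Z\in[0,D]$ be the sum of $w_i^2$ over the wrong signs. Then $\mathbb EZ\ge D/4$, so $\mathbb P(Z>D/8)\ge1/7>\delta$. Since $\|\hat f-f_{\mathscr H}\|_2^2\ge a^2Z$, we obtain $R^2\ge B^2D/(64N)$.

*Upper bound.* Let $\tau=L/N$. If $N<\lceil8L\rceil$, the zero estimator has squared error at most $B^2\Gamma(1)\le8B^2\Gamma(\tau)$.

Otherwise, let $W'$ retain the first $\min\{N,E\}$ weights of $W$. Then $\|(W-W')f_\rho\|_2^2\le B^2D/N$, and (4) also holds for $W'$. Put $s=B/\sqrt\tau$ and $F_g(x,y)=T_s(y)\,W'g(x)$, for $g$ in the unit ball of $\mathscr H$. Cauchy–Schwarz and (4), with $p=\mathbb P(|y|>s\,|\,x)$, give
$$|\mathbb EF_g-\langle W'f_\rho,g\rangle|\le B\sqrt{\Gamma(\tau)}.$$
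Using (4) with $p=\mathbb E[T_s(y)^2|x]/s^2$ gives $v^2\le B^2\Gamma(\tau)/\tau$. Jensen's inequality gives $\mathcal R\le B\sqrt{2D/n}$.

Let $\hat f$ minimize $\sup_g|\hat\mu(F_g)-\langle f,g\rangle|$ over $f\in\mathscr H$. By Lemma 2, with probability at least $1-\delta$,
$$\|\hat f-W'f_\rho\|_2\le2\sup_g|\hat\mu(F_g)-\langle W'f_\rho,g\rangle|\le CB\sqrt{D/N+\Gamma(\tau)}.\qquad\blacksquare$$

### C. Proof of Proposition 1

(a) The upper bound follows from $\sum_i\varphi_i^2=E$. For $\tau>1/6$, the lower bound follows from $\Gamma(\tau)\ge\tau$.

For $\tau\le1/6$, choose $k=\min\{E/2,\lfloor\log_6(1/\tau)\rfloor\}$ frequencies $q_j\in Q$. Divide the $k$-torus into $6^k$ equal cubes. One of them has a preimage of measure at least $6^{-k}\ge\tau$ under $x\mapsto(q_jx)_j$. Translate this preimage so that it contains $0$. On the translated set, all $\cos(2\pi q_jx)$ are at least $1/2$. Hence the unit vector $\sqrt{2/k}\sum_j\cos(2\pi q_jx)$ is at least $\sqrt{k/2}$ there, and $\Gamma(\tau)\ge\tau k/2$.

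(b) By [11] and [12], a set is Sidon if and only if $\|g\|_p\le C'\sqrt p\,\|g\|_2$ for all $p\ge2$ and all polynomials $g$ with spectrum in it. By taking real and imaginary parts, it is equivalent to require this on the spaces $\mathscr H$.

If this inequality holds, Hölder's inequality gives $\Gamma(\tau)\le C'^2p\,\tau^{1-2/p}$. Take $p=2\log(e/\tau)$ and combine with $\Gamma(\tau)\le E\tau$. Conversely, suppose $\Gamma(\tau)\le C'\tau\log(e/\tau)$. The decreasing rearrangement of a unit vector $g\in\mathscr H$ then satisfies $g^*(\tau)^2\le C'\log(e/\tau)$. Integration gives $\|g\|_p\le C\sqrt{C'p}$. ■

### D. Proof of Theorem 2 and Corollary 1

(a) If $N<\lceil8L\rceil$, the zero estimator suffices. Otherwise we build a class of bounded test functions.

*Bounded representatives.* Let $g\in\mathscr H$ with $\|g\|_2\le1$. By (1), $|\langle f,g\rangle|\le A\|f-\Pi f\|_2+\kappa\|f\|_1$. The Hahn–Banach theorem on $\mathscr L^2\oplus\mathscr L^1$ yields $g=(I-\Pi)u+h$, with $\|u\|_2\le A$ and $\|h\|_\infty\le\kappa$. Thus

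$$\Pi h=g,\qquad\|h\|_\infty\le\kappa,\qquad\|h\|_2\le A+1. \tag{5}$$

*Covering.* Fix $s\ge1$ and let $V=\{d\in\mathscr H:\|d-T_sd\|_2\le1/2\}$. This set is convex and symmetric, because $\|d-T_sd\|_2$ is the distance from $d$ to a ball of $\mathscr L^\infty$. Choose a maximal family $g_1,\dots,g_J$ in the unit ball of $\mathscr H$ whose differences lie outside $V$. The sets $g_j+V$ cover the unit ball. We bound $J$ by the Gaussian argument for dual Sudakov inequalities [17, Section 3.3].

Let $G$ be a standard Gaussian vector in $\mathscr H$, so that $G(x)$ has variance at most $2E$. Put $b^2=2\log(8s^2)$ and $\beta=2b\sqrt{2E}/s$. Then
$$\mathbb E\big\|(|G|-\beta s/2)_+\big\|_2^2\le2Ee^{-b^2/2}\le\tfrac12(\beta/4)^2 .$$
By Markov's inequality, $\beta V/2$ has Gaussian measure at least $1/2$. Its translates by the $\beta g_j$ are disjoint. By symmetry, each has measure at least $e^{-\beta^2/2}/2$. Hence

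$$\log J\le\log2+8E\log(8s^2)/s^2. \tag{6}$$

*Test functions.* Choose $h_j$ for $g_j$ as in (5), and let
$$\mathcal F=\{h_j+T_sd:\ j\le J,\ d\in\mathscr H,\ \|d\|_2\le2\}.$$
Every $h\in\mathcal F$ has $\|h\|_\infty\le\kappa+s$ and $\|h\|_2\le A+3$. A unit vector $g\in\mathscr H$ can be written as $g_j+d$ with $d\in V$ and $\|d\|_2\le2$. Then

$$\langle h_j+T_sd,g\rangle=1-\langle d-T_sd,g\rangle\ge1/2. \tag{7}$$

Apply Lemma 2 to the functions $yh(x)$, $h\in\mathcal F$. We have $v\le B(\kappa+s)$. The maximal inequality for finitely many Rademacher sums, and contraction for $T_s$, give
$$\mathcal R\le CB\big(\kappa\sqrt{\log(2J)}+\sqrt E\big)/\sqrt N.$$
Let $\Delta=\sup_{h\in\mathcal F}|\hat\mu(yh)-\langle f_\rho,h\rangle|$. By (6), with probability at least $1-\delta$,

$$N\Delta^2\le CB^2\big(E+\kappa^2L+s^2L+\kappa^2E\log(8s^2)/s^2\big).$$

Put $\ell=\log(e\kappa)$, and let $s^2$ be the point of $[1,\kappa^4]$ nearest to $\kappa\sqrt{E\ell/L}$. Since $\log(8s^2)\le4\ell$ and $\ell\le\kappa^2$, the bracket is at most $C(E+\kappa^2L+\kappa\sqrt{EL\ell})$.

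Let $\hat f$ minimize $\sup_{h\in\mathcal F}|\hat\mu(yh)-\langle f,h\rangle|$ over $f\in\mathscr H$. By (7) and comparison with $f=\Pi f_\rho$,
$$\tfrac12\|\hat f-\Pi f_\rho\|_2\le2\big(\Delta+(A+3)\|f_\rho-\Pi f_\rho\|_2\big).$$
This proves (2).

(b) Fix $f\ne0$ and $\tau\in(0,1)$. Set $a=B(\|f\|_2^2+\|f\|_1^2/\tau)^{-1/2}$ and $\delta=(1-\tau)^N/8$. Lemma 1 and (3), applied to $af$, give
$$a\|f\|_2\le aA\|f-\Pi f\|_2+B\sqrt{(\kappa^2L+\omega(L))/N}.$$
Let $N\to\infty$, so that $L/N\to-\log(1-\tau)$. Dividing by $a$ and letting $\tau\to0$ gives (1).

*Corollary 1.* The upper bound follows from (a) with $(A,\kappa)=(K+1,K)$, and from the zero estimator. The Gaussian laws in Appendix B, with $\gamma=0$, give $R_0^2\ge cB^2\min\{1,E/N\}$. Finally, apply Lemma 1 and (3) to a multiple of a function attaining $K$. This gives
$$R_0^2\ge\frac{B^2}{1+1/(\tau_0K^2)}\ge cB^2\min\{1,K^2L/N\}.\qquad\blacksquare$$

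### E. Proof of Theorem 3

(a) Let $E$ be a large power of two and $(H_{ij})$ a Hadamard matrix of order $E$. Put $L=\sqrt{\log E}$ and $\epsilon^2=L/E$. Divide one half of $\mathscr X$ into $E$ equal cells, and set $\varphi_i=\sqrt{2(1-\epsilon^2)}\,H_{ij}$ on cell $j$. On the other half, let $\varphi_i$ be $\sqrt2\epsilon$ times the $i$-th Rademacher function of that half. This system is orthonormal, and Khintchine's inequality gives $K\le C/\epsilon$.

The functions $g_j=E^{-1/2}\sum_iH_{ij}\varphi_i$ are orthonormal. On the first half, $g_j$ is supported in cell $j$ and has $\mathscr L^1$ norm at most $E^{-1/2}$. On the second half, it has $\mathscr L^2$ norm $\epsilon$. Hence $K\asymp1/\epsilon$ and $K^2L\asymp E$. Lemma 3 gives $NR_0^2\ge cB^2E\sqrt{\log E}$, which matches the upper bound in Corollary 1.

(b) We work on a finite cyclic group and then pass to the circle. Fix a large integer $k$. A prime $M$ will be chosen last, and $C_k$ denotes constants that depend on $k$ but not on $M$. Write $\mathrm e(s)=e^{2\pi is}$. On finite groups, $|\cdot|_1$, $|\cdot|_2$ and inner products refer to counting measure.

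A unimodular function $u$ on the dual group defines a unitary convolution operator $U$ by $\widehat{Uf}=u\hat f$. Let $\mu_n(u)$ be the largest modulus of a coefficient in the expansion of $u^n$ in characters. Then $\mu_n=\mu_{-n}\le1$, these numbers multiply under tensor products, and

$$|\langle U^nf,f'\rangle|\le\mu_n|f|_1|f'|_1. \tag{8}$$

**Step 1: a multiplier for small powers.** Let $z=z_1+\dots+z_k$, with the $z_j$ independent and uniform on the unit circle. Set $u_0=\bar z/z$, and $u_0=1$ where $z=0$. We claim that, for all $\nu\in\mathbb Z^k$,

$$\Big|\mathbb E\,u_0^n\prod_jz_j^{\nu_j}\Big|\le\begin{cases}Ck^{-0.9},&n=1,\\ Ck^{-1.9},&n\ge2.\end{cases} \tag{9}$$

By rotation invariance, the expectation vanishes unless $\sum_j\nu_j=2n$. We may therefore assume $\sum_j|\nu_j|\ge d$, where $d=2\min\{n,2\}$.

Push the measure with density $\prod_jz_j^{\nu_j}$ forward to the plane by $z$. Its Fourier transform has modulus $\prod_j|J_{\nu_j}(r)|$ at radius $r$, where $J_l$ is the Bessel function. For every integer $l$,
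$$|J_l(r)|\le\min\{1,r\}^{|l|}(1+r^2)^{-1/6}.$$
For $r\le1$ this follows from the power series. For $r\ge1$ it follows from Landau's uniform bound $|J_l(r)|\le0.79\,r^{-1/3}$ [19]. By Plancherel's theorem, the pushed measure has a density whose squared $\mathscr L^2$ norm is at most
$$C\int_0^\infty r^{2d+1}(1+r^2)^{-k/3}dr\le Ck^{-d-1}.$$
By Cauchy–Schwarz, the region $|z|\le k^{0.6}$ contributes at most $Ck^{0.1-d/2}$ to (9). By Hoeffding's inequality, the rest contributes at most $4\exp(-k^{0.2}/4)$. This proves (9).

Each $u_0^n$ is Riemann integrable. Hence some trigonometric polynomial approximates it with mean absolute error below $k^{-2}$, both on the torus and on all sufficiently fine product grids. On fine grids this polynomial has no aliasing. We can therefore restrict each $z_j$ to the $m_j$-th roots of unity, for distinct large primes $m_j>2k^2$, so that $\mu_n(u_0)$ obeys the bounds (9) for $1\le n\le k^4$. Fix these primes.

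**Step 2: a multiplier for large powers.** Choose distinct primes $P_1,P_2\in[k^2,2k^2]$. For a large prime $M$, choose distinct primes $M_1,M_2\in(M,2M]$. On $\mathbb Z_{M_i}\times\mathbb Z_{P_i}$, $i=1,2$, define
$$u_i(\xi,p)=\mathrm e\Big(\frac{\xi p}{M_iP_i}+\frac{\xi^2}{2M_i^2P_i}\Big),\qquad0\le\xi<M_i,\quad0\le p<P_i .$$
We claim that, for all $n\ge1$,

$$\mu_n(u_i)\le C\Big(1+\frac nM\Big)\Big(\frac1{\sqrt{nP_i}}+\frac{\log(en)}n\Big). \tag{10}$$

Put $h=n/(M_iP_i)$ and $\alpha=h/M_i$. Each coefficient of $u_i^n$ has modulus at most $(M_iP_i)^{-1}\sum_p|S_p|$. Here $S_p$ is an exponential sum over $\xi$, whose quadratic phase has second derivative $\alpha$. Its first derivative lies in $I_p=x+[ph,(p+1)h]$, with $x$ independent of $p$. The van der Corput and Kusmin–Landau inequalities [20, Theorems 2.1 and 2.2] give
$$|S_p|\le C(1+h)\alpha^{-1/2},\qquad|S_p|\le C/\operatorname{dist}(I_p,\mathbb Z).$$

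If $h\ge1$, the first inequality proves (10). Suppose $h<1$. The $I_p$ tile an interval of length $n/M_i$. So, for each $j\ge0$, at most $C(1+n/M)$ of them have distance from $\mathbb Z$ in $[jh,(j+1)h)$. For $j=0$ use the first inequality. For $j\ge1$ use the second one and $|S_p|\le M_i$. There are only $P_i$ sums, and
$$\sum_{j=1}^{P_i}\min\Big\{M_i,\frac1{jh}\Big\}\le M_iP_i\,\frac{\log(en)}n.$$
This proves (10).

Let $u=u_0\otimes u_1\otimes u_2$, and let $U$ act on the corresponding product group $G_0$. Combine (9) with (10) for $n\le k^4$, and use (10) alone for $n>k^4$. We obtain

$$\mu_1(u)\le Ck^{-0.9},\qquad|n|\mu_n(u)\le Ck^{-1.9}(1+|n|/M)^2\quad(|n|\ge2). \tag{11}$$

Fix a smooth $\chi:[0,1]\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Define $a$ on $G_0$ by
$$\hat a=z\prod_{i=1,2}\chi(\xi_i/M_i)\chi(p_i/P_i).$$
Both $z$ and $u_0z=\bar z$ are sums of $k$ distinct characters. The functions $\chi(s)\chi(s')$ and $\chi(s)\chi(s')\,\mathrm e(ss'+s^2/(2P_i))$ are smooth on the two-torus, uniformly in $P_i$. So the absolute sums of their Fourier coefficients are at most $C$, and restriction to a finite subgroup does not increase these sums. Consequently,

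$$|a|_1+|Ua|_1\le Ck,\qquad|a|_2^2\asymp k. \tag{12}$$

**Step 3: deleting a surface of frequencies.** The group $G=G_0\times\mathbb Z_M$ is cyclic, since all the primes are distinct. Its order $m$ satisfies $M^3\le m\le C_kM^3$. Write $u=\mathrm e(F)$, and let $\xi$ now range over the whole dual of $G_0$. Define
$$S=\{(\xi,j):\operatorname{dist}(j/M-F(\xi),\mathbb Z)\ge1/M\}.$$
For each $\xi$, at most two values of $j\in\mathbb Z_M$ are deleted. We claim that

$$|g|_2^2\le Ck^{-1.4}|g|_1^2\quad\text{for every }g\text{ with spectrum in }S. \tag{13}$$

Normalize $|g|_1=1$. For $l\in\mathbb Z$, set
$$g_l=g(\cdot,l),\qquad b_l=U^{-l}g_l,\qquad r_l=\operatorname{Re}\langle b_{l+1},b_l\rangle .$$
The sequences $g_l$ and $r_l$ have period $M$. The sequence $b_l$ is a combination of exponentials $\mathrm e(l\theta)$ with $\operatorname{dist}(\theta,\mathbb Z)\ge1/M$. Fix a real, even Schwartz function $\psi$ with $\psi(0)=1$ and Fourier transform supported in $(-1,1)$. Poisson summation gives
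$$\sum_n\psi(n/M)\,b_{l+n}=0,\qquad\sum_nn\,\psi(n/M)\,b_{l+n}=0.$$

Take real parts of the inner products with $b_l$. By (8) and (11), in each identity the terms with $|n|\ge2$ total at most
$$Ck^{-1.9}|g_l|_1\sum_n(1+|n|/M)^2|\psi(n/M)|\,|g_{l+n}|_1\le Ck^{-1.9}|g_l|_1.$$
The last step sums period by period, using the decay of $\psi$. Since $\psi(1/M)\in[1/2,2]$ for large $M$, the two identities give

$$|g_l|_2^2\le2|r_l|+2|r_{l-1}|+Ck^{-1.9}|g_l|_1,\qquad|r_l-r_{l-1}|\le Ck^{-1.9}|g_l|_1. \tag{14}$$

Sums over $l$ now run over one period. By (8) and Cauchy–Schwarz, $\sum_l|r_l|^{1/2}\le\mu_1^{1/2}\le1$. Hence $\min_l|r_l|\le M^{-2}\le k^{-1.9}$. Summing the second inequality in (14) then gives $\max_l|r_l|\le Ck^{-1.9}$. It follows that
$$\sum_l|r_l|\le\max_l|r_l|^{1/2}\sum_l|r_l|^{1/2}\le Ck^{-0.95}k^{-0.45}=Ck^{-1.4}.$$
Summing the first inequality in (14) proves (13).

Now define $v$ on $G$ by $v(\cdot,0)=a$, $v(\cdot,1)=-Ua$, and $v=0$ elsewhere. Its Fourier transform is $\hat a(\xi)\big(1-\mathrm e(F(\xi)-j/M)\big)$. Outside $S$, this has modulus at most $2\pi|\hat a(\xi)|/M$. Let $v_S$ be the projection of $v$ on the frequencies in $S$. Parseval's identity and (12) give

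$$|v|_1\le Ck,\qquad|v|_2^2\asymp k,\qquad|v-v_S|_2^2\le Ck/M^3. \tag{15}$$

**Step 4: passage to the circle.** Identify $G$ and its dual with $\mathbb Z_m$, and set
$$Q=\{q:\ m<q<3m,\ \ q\bmod m\in S\}.$$
Then $E\asymp m$.

Let $f\in\mathscr H$, and let $f_+$ be its positive-frequency part. It is the convolution of $f$ with a modulated de la Vallée Poussin kernel, so $\|f_+\|_1\le3\|f\|_1$. For each $x$, the function $l\mapsto f_+(x+l/m)$ on $\mathbb Z_m$ has spectrum in $S$. By Bernstein's inequality, its $|\cdot|_1$ norm is at most
$$m\|f_+\|_1+\|f_+'\|_1\le Cm\|f\|_1.$$
Applying (13) and integrating over $x$ yields

$$K^2\le CEk^{-1.4}. \tag{16}$$

In the other direction, let $\Phi$ be the modulated Fejér kernel with coefficients $(1-|q-2m|/m)_+$. For $w$ on $\mathbb Z_m$, put
$$\mathcal Tw(x)=\operatorname{Re}\sum_lw(l)\Phi(x-l/m).$$
Then $\|\mathcal Tw\|_1\le|w|_1$, and Parseval's identity gives $\|\mathcal Tw\|_2^2\asymp m|w|_2^2$. Moreover, $\mathcal Tv_S\in\mathscr H$. By (15), the unit vector $g=\mathcal Tv_S/\|\mathcal Tv_S\|_2$ splits as $g=v'+d'$, with $v'$ bounded and

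$$\|v'\|_1^2\le Ck/E,\qquad\|d'\|_2^2\le C/M^3\le C_k/E. \tag{17}$$

**Step 5: the lower bound.** By (17),
$$\int\langle g,g(\cdot-x)\rangle^2dx=\sum_q|\hat g(q)|^4\le\|g\|_1^2\le C_k/E .$$
The shifts $x$ with correlation above $1/2$ therefore have measure at most $C_k/E$. A greedy choice gives $J\ge E/C_k$ translates of $g$ at pairwise distance at least $1$. They all belong to $\mathscr H$ and split as in (17).

Take $L=k^{1.4}$. By (16), $E+K^2L\le CE$. By Lemma 3, for all large $N$,
$$\frac{NR_0^2}{B^2}\ge cE\min\Big\{k^{0.4},\frac{\log(E/C_k)}{C_k}\Big\}.$$
Choose $M$ so large that the minimum equals $k^{0.4}$. Then $R_0^2\ge ck^{0.4}B^2(E+K^2L)/N$. Since $c$ is absolute and $k$ can be arbitrarily large, the claim follows. ■
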